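\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Algorithm}{Algorithm}[section]

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\R{\mathbb{R}}
\def\MI{\mathrm{MI}}

\begin{document}
\title{The Cost of Partitioning a Nonnegative Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Huang and Qi find the spectral radius of a general nonnegative
tensor by partitioning it recursively into weakly irreducible blocks.
In this paper, we determine how far this recursion can be shortened.
We fix the order $m\geq 3$, let $n$ be the dimension, and count exact
queries to the tensor made in $r\leq n$ adaptive rounds. For
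deterministic algorithms, $\Theta(n^{m-1}/r^{m-2})$ tensor-vector
products are necessary and sufficient, both for finding the partition
and for deciding whether the spectral radius is positive. If such an
algorithm queries representation matrices instead, it needs
$\Omega(n)$ of them. For randomized algorithms that may take arbitrary
real linear measurements, we prove a lower bound of $n^m/r^{m-1}$
measurements, up to logarithmic factors. This bound also holds for
approximating the spectral radius of a positive tensor within any
prescribed factor. Up to logarithmic factors, it is attained for the
positivity problem for all $r\leq n$, and for the partition when
$r\leq n^{(m-2)/(m-1)}$.
\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Nonnegative tensor, spectral
radius, tensor partition, query complexity, lower bound
\vspace{3mm}

\noindent {\bf AMS subject classifications (2020):}\hspace{2mm}
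15A18; 15A69; 65F15; 68Q17
\end{abstract}

\section{Introduction}

For a weakly irreducible nonnegative tensor, the spectral radius can be
found by a linearly convergent power method \cite{fgh,hhq,lins}. Hu,
Huang and Qi \cite{hhq} reduced the general case to this one. They
split the index set into the irreducible classes of a matrix $G(T)$,
called the representation of $T$, and repeat the operation on each
induced tensor until all blocks are weakly irreducible. The spectral
radius is then the largest spectral radius of a block. Hu and Qi
\cite{hq} used this partition to characterize the tensors that have a
positive spectral radius, and those that have a positive Perron vector.

For matrices and symmetric tensors, one splitting is enough. In general
the method of \cite{hhq} may return to the tensor a linear number of
times. The partition is easy to find in polynomial time when all
entries are listed; see \cite{fg} for the complexity of the spectral
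radius in that setting. The power method, however, needs only products
$Tx^{m-1}$, and one would like to find the partition from a small
amount of such information, gathered in few rounds.

Query bounds for matrix-vector products were studied in \cite{swyz}.
If each positive entry of a tensor is regarded as an action of a Markov
decision process, the partition corresponds to the decomposition into
maximal end components \cite{ch}. That decomposition has been studied
in a symbolic model based on set operations \cite{cdhs}. We know of no
earlier bounds relating rounds to queries for the tensor partition.
Bounds for discrete models do not carry over directly, because one
exact real answer may encode arbitrarily many bits.

Section 2 describes the partition and the query models. In Section 3,
we give a deterministic algorithm that finds the partition with
$O(n^{m-1}/r^{m-2})$ tensor-vector products in $r\leq n$ rounds. In
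particular, $O(n)$ products suffice, whereas forming the matrices of
\cite{hhq} column by column takes $O(n^2)$.

In Section 4, we prove that no deterministic algorithm does better, for
any $r\leq n$, even if it only decides whether the spectral radius is
positive. We also prove that the number of representation matrices used
in \cite{hhq} is optimal for deterministic algorithms, up to a constant
factor.

In Section 5, we allow randomization and arbitrary linear measurements.
We show that $n^m/r^{m-1}$ measurements are needed, up to logarithmic
factors, and that the same holds for approximating the spectral radius
of a positive tensor. Section 6 gives a randomized algorithm that meets
this bound up to logarithmic factors for the positivity problem, and
with an additional term $O(n^2\log^2n)$ for the partition. Section 7
lists the gaps that remain.

\medskip

We use the following notation. The order $m\geq3$ is fixed, $d:=m-1$,
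and $[n]:=\{1,\ldots,n\}$. Implied constants depend only on $m$, and
logarithms have base $2$. An entry of $T$ is written $T_{ia}$, with
{\em head} $i\in[n]$ and {\em tail} $a=(a_1,\ldots,a_d)\in[n]^d$. The
entries with head $i$ form the {\em slice} $i$. Put
$x^a:=x_{a_1}\cdots x_{a_d}$ and
\[
f_i(x):=(Tx^{m-1})_i=\sum_{a\in[n]^d}T_{ia}x^a ,
\]
and let $f'(x)$ be the Jacobian matrix of $f$. The spectral radius
$\rho(T)$ is the largest modulus of a number $\lambda$ for which the
system $f_i(x)=\lambda x_i^d$, $i\in[n]$, has a nonzero complex
solution. For $I\subseteq[n]$, the induced tensor $T_I$ consists of the
entries with all indices in $I$, and $e_I$ is the indicator vector of
$I$. Our question is: {\em how much must be asked about $T$, and in how
many rounds, before its partition is known}?

\section{The partition and the query models}

We begin with some concepts from \cite{hhq}, together with the notion
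of a closed set.

\begin{Definition}
Let $T$ be a nonnegative tensor.
\begin{itemize}
\item The {\em representation} $G(T)$ is the matrix whose $(i,j)$ entry
is the sum of $T_{ia}$ over the tails $a$ containing $j$.
\item $T$ is {\em weakly irreducible} if $G(T)$ is irreducible or $T$
has dimension one. It is {\em strictly nonnegative} if no slice is
zero.
\item A nonempty set $B\subseteq I$ is {\em closed in $I$} if every
positive entry of $T_I$ with head in $B$ has its tail in $B^d$.
\end{itemize}
\end{Definition}

Thus $T_I$ is weakly irreducible exactly when $I$ is the only set
closed in $I$. A {\em block} is an inclusion-maximal set with this
property. By {\em peeling} we mean the following process: start with
$I=[n]$, and repeatedly remove from $I$ a set of least cardinality that
is closed in $I$, breaking ties lexicographically.

\begin{Lemma}\label{peel}
The sets removed by peeling are the blocks. They form the partition
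constructed in {\rm \cite[Section 5]{hhq}}.
\end{Lemma}

\pf Let $B$ be removed from $I$. A set closed in $B$ is closed in $I$,
so $T_B$ is weakly irreducible by minimality. If $J\subseteq I$ meets
$B$ and $T_J$ is weakly irreducible, then $J\cap B$ is closed in $J$,
so $J\subseteq B$. By induction, every set inducing a weakly
irreducible tensor lies in one removed set. This proves the first
claim. A splitting into irreducible classes of $G(T_I)$ never separates
such a set either, and the procedure of \cite{hhq} ends with weakly
irreducible tensors. This proves the second. \ep

The next lemma is known. The equivalence of (i) and (ii) is
\cite[Theorem 4]{hq}, and that of (i) and (iii) follows from
\cite[Sections 2 and 5]{hhq}.

\begin{Lemma}\label{pos}
For a nonnegative tensor $T$, the following are equivalent:
{\rm (i)} $\rho(T)>0$; {\rm (ii)} $T_I$ is strictly nonnegative for
some nonempty $I$; {\rm (iii)} some block has at least two elements, or
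some diagonal entry is positive.
\end{Lemma}

The hard tensors constructed in Theorems \ref{low1}, \ref{low2} and
\ref{low3} have zero diagonal. Hence those lower bounds for deciding
whether $\rho(T)>0$ also apply to finding the partition.

\begin{Definition}
A {\em product query} chooses $x\in\R^n$ and receives $Tx^{m-1}$. A
{\em linear measurement} chooses a real array $W$ and receives the
number $\sum_{i,a}W_{ia}T_{ia}$. An algorithm has {\em $r$ rounds} if
it asks its queries in at most $r$ batches, each chosen from the
answers to the earlier batches. Its cost is the largest total number of
queries it makes.
\end{Definition}

Answers are exact, and computation between the rounds is free. A
randomized algorithm is given by Borel functions of its random choices
and the answers. It must be correct with probability at least $2/3$ on
every admissible input. A product is $n$ linear measurements, and a
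representation or Jacobian matrix is at most $n^2$. Contractions in
other modes are also collections of linear measurements.

The recursion tree of \cite{hhq} has at most $2n-1$ nodes, each with
one representation matrix. Since
$[G(T_I)]_{ij}=f_i(e_I)-f_i(e_{I\setminus\{j\}})$, that method can be
run with $O(n^2)$ products.

\section{A partition algorithm based on tensor-vector products}

We want one batch of products to determine many steps of the peeling.
For $I\subseteq[n]$ and $s\geq1$, let $U_{I,s}$ be the space of vectors
$x$ that vanish outside $I$ and satisfy $x_j=\varphi(j)$ on $I$ for a
polynomial $\varphi$ of degree at most $2s$. For $Y\subseteq I$ with
$|Y|\leq s$, this space contains the vector $u(Y)$ given by
\[
u(Y)_j:=\prod_{y\in Y}(j-y)^2\qquad(j\in I).
\]
This vector is nonnegative and has support $I\setminus Y$.

\begin{Lemma}\label{test}
Let $X\subseteq I$ and $\emptyset\neq B\subseteq I\setminus X$. Then
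$B$ is closed in $I\setminus X$ if and only if
$\big[f'(u(X))\,u(X\cup B)\big]_i=0$ for all $i\in B$.
\end{Lemma}

\pf We have
$[f'(x)w]_i=\sum_aT_{ia}\sum_{g=1}^dw_{a_g}\prod_{h\neq g}x_{a_h}$.
For $x=u(X)$ and $w=u(X\cup B)$ all terms are nonnegative. A term is
positive exactly when $T_{ia}>0$, $a\in(I\setminus X)^d$ and
$a_g\notin B$. \ep

The restriction of $f_i$ to $U_{I,k}$ is a form of degree $d$ in the
$2k+1$ coefficients of $\varphi$. So $\binom{2k+d}{d}$ products, chosen
in advance, determine $f$ on $U_{I,k}$ by interpolation. They also
determine $f'(x)w$ for all $x,w\in U_{I,k}$. A single vector $f'(x)w$
is obtained from $d+1$ products by interpolating $t\mapsto f(x+tw)$.

\begin{Algorithm}\label{alg1}
(Partition from products, with parameter $k\in[n]$)
\begin{description}
\item[Step 0] Set $I:=[n]$. Stop as soon as $I$ is empty.
\item[Step 1] In one round, interpolate $f$ on $U_{I,k}$. Set
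$X:=\emptyset$. While some set of size at most $k-|X|$ is closed in
$I\setminus X$, output a smallest one and add it to $X$. Then set
$I:=I\setminus X$.
\item[Step 2] For $s=2k,4k,8k,\ldots$, use one round to find
$f'(e_I)w$ for $w$ in a basis of $U_{I,s}$, until some set of size at
most $s$ is closed in $I$. Output a smallest one, remove it from $I$,
and return to Step 1.
\end{description}
\end{Algorithm}

\begin{Theorem}\label{up1}
For $1\leq r\leq n$, a deterministic algorithm with $r$ rounds and
$O(n^{m-1}/r^{m-2})$ products finds the partition of every nonnegative
tensor $T$ and decides whether $\rho(T)>0$.
\end{Theorem}

\pf By Lemma \ref{test}, every test in Algorithm \ref{alg1} can be
made from the answers received. By Lemma \ref{peel}, the output is the
partition.

Call Steps 1 and 2 together a stage. Every stage except possibly the
last removes more than $k$ indices, so there are at most $2n/k$ stages.
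If Step 2 removes a set of size $\beta$, its last value of $s$ is at
most $2\max\{k,\beta\}$. That step therefore takes at most $1+\beta/k$
rounds and $O(k+\beta)$ products. The values $\beta$ sum to at most
$n$. In total there are at most $5n/k$ rounds and $O(nk^{d-1})$
products.

For $r\geq5$, take $k=\lceil5n/r\rceil$. For $r\leq4$, interpolate $f$
on $\R^n$ with $O(n^d)$ products. Finally, $n$ additional products in
the first round give the diagonal of $T$, and Lemma \ref{pos} then
decides whether $\rho(T)>0$. \ep

\begin{Remark}
{\rm The vectors $u(Y)$ express the classical neighborliness of the
moment curve, which is used in nonnegative sparse recovery \cite{dt}.
Doubling a size threshold, and charging the work to the closed set that
is found, is an idea of Chatterjee and Henzinger \cite{ch}. The
algorithm assumes exact arithmetic; we make no claim about its
numerical stability.}
\end{Remark}

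\section{Lower bounds for deterministic algorithms}

In both proofs of this section, an adversary maintains a nonnegative
tensor that agrees with all answers given so far. It changes the tensor
as follows. Suppose that a form
\[
h=x^a-\sum_{a'\neq a}\lambda_{a'}x^{a'}
\]
can be added to $f_i$ without changing any earlier answer, and that
$T_{ia'}>0$ for every $a'$ in the sum. Adding $\varepsilon h$ to $f_i$,
with $\varepsilon>0$ small, makes $T_{ia}$ positive and preserves the
sign of every other entry. We call this {\em raising $a$ in slice $i$}.
Before the first query, any tail can be raised.

\begin{Theorem}\label{low1}
Let $r,k\geq1$ and $2rdk\leq n-1$. A deterministic algorithm with $r$
rounds that decides whether $\rho(T)>0$ for all nonnegative tensors
with zero diagonal needs more than $rk^d$ products.
\end{Theorem}

\pf Suppose that it uses at most $rk^d$. Choose an index $z$ and, among
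the other indices, $2r$ disjoint ordered layers. Each layer consists of
$d$ groups of $k$ indices. Any remaining indices will occur in no
positive entry. An {\em address} of a layer is a tail whose $g$-th
index lies in the $g$-th group of that layer, for each $g$. A layer has
$k^d$ addresses. We regard slice $z$ as coming after all layers, and
put $p_0:=(z,\ldots,z)$.

After $q$ rounds, the adversary has addresses $p_1,\ldots,p_q$ in
strictly increasing layers, and a set $D$ of other addresses, such that
the following hold.
\begin{itemize}
\item[(a)] $|D|$ is at most the number of points queried.
\item[(b)] For every address $a\notin D\cup\{p_1,\ldots,p_{q-1}\}$,
some form $h_a=x^a-\sum\lambda_{a'}x^{a'}$ vanishes at all queried
points. Here $a'$ ranges over the members of $D$ in the layer of $a$
or in earlier layers.
\item[(c)] The positive entries of slice $i$ have exactly these tails:
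the members of $D$ in layers before $i$, and also $p_{j-1}$ if $i$
occurs in $p_j$ for some $1\leq j\leq q$.
\end{itemize}
For $q=0$ take $T=0$ and $D=\emptyset$.

Let $q<r$, and suppose that the points of the next round are presented.
Go through the addresses outside $D\cup\{p_1,\ldots,p_q\}$ in the order
of their layers. Select $a$ if, as a function on the new points, $h_a$
is not a linear combination of the forms already selected. The number
selected is at most the number of new points. Add the selected
addresses to $D$. For an unselected $a$, subtracting a combination of
previously selected forms from $h_a$ gives a form that vanishes at both
the old and the new points. This gives (a) and (b) for $q+1$.

Choose $p_{q+1}\notin D$ in the first layer after that of $p_q$ where
this is possible, starting from the first layer if $q=0$. Every skipped
layer has all its addresses in $D$, and by (a) there are at most $r$
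such layers. Since $q+r<2r$, the choice is possible.

Now use the old forms $h_a$ to raise each selected address in all
slices after its layer, and to raise $p_q$ in the $d$ slices whose
indices occur in $p_{q+1}$. The old properties (b) and (c) permit this.
Then (c) holds for $q+1$. Answer the new queries according to the
resulting tensor.

Let $T$ be the tensor after round $r$, and obtain $T'$ from it by
raising $p_r$ in slice $z$. Both have zero diagonal and give the same
answers. The index $z$ and the indices of $p_1,\ldots,p_r$ induce a
strictly nonnegative tensor in $T'$. Hence $\rho(T')>0$.

On the other hand, suppose that $T_I$ is strictly nonnegative. We claim
that every index of $I$ in a layer occurs in some $p_j$. If this holds
for the earlier layers, then no member of $D$ from those layers lies in
$I^d$, and (c) gives the claim for the next layer. It follows that
$D\cap I^d=\emptyset$, so $z\notin I$. By (c), the indices of
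$p_1,p_2,\ldots,p_r$ are then excluded from $I$ in turn. Thus $I$ is
empty, and $\rho(T)=0$ by Lemma \ref{pos}. The algorithm fails on $T$
or on $T'$. \ep

\begin{Corollary}\label{tight}
For $1\leq r\leq n$, the optimal number of products for a deterministic
algorithm with $r$ rounds is $\Theta(n^{m-1}/r^{m-2})$, both for
finding the partition and for deciding whether $\rho(T)>0$.
\end{Corollary}

\pf The upper bound is Theorem \ref{up1}. We may assume that
$r_0:=\lfloor(n-1)/(2d)\rfloor\geq1$. For $r\leq r_0$, apply Theorem
\ref{low1} with $k=\lfloor(n-1)/(2rd)\rfloor$. An algorithm with at
most $r_0$ products has at most $r_0$ nonempty rounds, and so
contradicts Theorem \ref{low1} with $k=1$. This gives the bound
$\Omega(n)$ required for $r>r_0$. \ep

A representation matrix contains up to $n$ times as many numbers as a
product. Nevertheless, a linear number of these matrices is needed.

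\begin{Theorem}\label{low2}
Suppose that each query returns either $G(T_I)$ for a chosen $I$, or
$f'(x)$ for a chosen $x\in\R^n$. A deterministic algorithm that finds
the partition, or decides whether $\rho(T)>0$, needs more than
$R:=\lfloor(n-1)/(2d)\rfloor$ queries.
\end{Theorem}

\pf Assume that $R\geq1$ and that the algorithm makes $R$ queries.
Choose an index $z$ and disjoint groups $V_1,\ldots,V_d$ of $2R$ other
indices. Call the tails in $V_1\times\cdots\times V_d$
{\em transversals}. Only transversals and $p_0:=(z,\ldots,z)$ will be
tails of positive entries. For such tensors $f'(e_I)$ determines
$G(T_I)$, so we may assume that all queries ask for Jacobians.

After $q$ queries there are pairwise disjoint transversals
$p_1,\ldots,p_q$. Every other index of the groups is called either
{\em fresh} or {\em discarded}. The following hold.
\begin{itemize}
\item[(a)] If $v\in V_g$ is fresh or occurs in $p_q$, then
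$x_v=l_v(x)$ at all queried points, for a linear form $l_v$ in the
discarded coordinates of $V_g$.
\item[(b)] The slices of $z$ and of the fresh indices are positive at
every transversal that contains a discarded index and no index of
$p_1,\ldots,p_{q-1}$.
\item[(c)] $T_{ip_{j-1}}>0$ whenever $i$ occurs in $p_j$ and $j\geq1$.
Every other positive entry has a discarded index in its tail. If its
head is also discarded, the tail contains an index discarded at an
earlier query.
\end{itemize}
Initially $T=0$ and all indices of the groups are fresh.

Let $a$ be a transversal whose indices are fresh or occur in $p_q$.
Since $d\geq2$, the form $\prod_g(x_{a_g}-l_{a_g}(x))$ has zero
gradient at every queried point. So $a$ can be raised in the slices
named in (b).

Consider the next query point. In each group where some fresh $v$ has
$x_v\neq l_v(x)$ at this point, discard one such $v$. Subtracting
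multiples of $x_v-l_v(x)$ restores (a) for the other fresh indices.
Form $p_{q+1}$ from the remaining fresh indices. This is possible
because a query uses up at most two indices of each group. Using the
old forms, raise $p_q$ in the slices of $p_{q+1}$. In slice $z$ and the
slices that are still fresh, raise every transversal of previously
fresh indices that contains a newly discarded one. Now (a)--(c) hold
for $q+1$, and the query is answered from the current tensor.

After $R$ queries, suppose that $T_I$ is strictly nonnegative. By (c),
$I$ cannot contain an earliest discarded index, so it contains no
discarded index. It then contains neither $z$ nor a fresh index, and
the indices of $p_1,\ldots,p_R$ are excluded in turn. Thus $\rho(T)=0$.
Raising $p_R$ in slice $z$ changes no answer, but makes the spectral
radius positive as in Theorem \ref{low1}. \ep

\section{A lower bound for randomized algorithms with arbitrary linear
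measurements}

The adversaries above build the tensor after seeing the queries, so
they give no bound for randomized algorithms. We now use a fixed
distribution of tensors. Its entries must be chosen with care, since
one real measurement determines a tensor with entries in $\{0,1\}$.

\subsection{Two lemmas}

The first lemma shows that, if the positive entries are continuously
distributed, exact measurements reveal little about their positions.
This holds for arbitrary coefficients and arbitrary adaptivity. We
write $\MI$ for mutual information.

\begin{Lemma}\label{leak}
Let $S$ be a random subset of $[N]$ with any distribution. Given $S$,
let $c\in\R^N$ be uniform on $[1,2]^S$ and zero outside $S$. Let
$\tau(c)\in\R^q$ be the answers to $q$ linear measurements of $c$, each
chosen as a Borel function of the previous answers. Then
\[
\MI(S;\tau(c))\leq q\log(4N^2+1).
\]
\end{Lemma}

\pf We may assume that the rules are defined for all real sequences of
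answers, so that $\tau$ is defined on $\R^N$. Let $W(y)$ be the
$q\times N$ matrix of the measurements chosen along the answers $y$.
Its row $w_i$ depends only on $y_1,\ldots,y_{i-1}$. By induction on the
rows,
\begin{equation}\label{same}
\tau(c)=y\quad\Longleftrightarrow\quad W(y)c=y .
\end{equation}

Fix $B\subseteq[N]$ and $v\in\R^N$, and run the measurements on $u+v$,
where $u\in\R^B$. Apply the Gram--Schmidt process to the rows
restricted to $B$, skipping the dependent ones. Complete the result by
a fixed Borel rule to an orthonormal basis $b_1,\ldots,b_{|B|}$ of
$\R^B$, and put $\xi_j:=\langle b_j,u\rangle$. All answers received
before $b_j$ is chosen are determined by $\xi_1,\ldots,\xi_{j-1}$, and
hence so is $b_j$. By Fubini's theorem, applied one coordinate at a
time, the map $\Theta_v:u\mapsto\xi$ is a bijection that preserves
Lebesgue measure.

If the Gram--Schmidt process gives $b_j=\sum_i\alpha_iw_i|_B$, put
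$\gamma_j:=\sum_i\alpha_i\langle w_i,v\rangle$. For the completing
vectors put $\gamma_j:=0$. Again $\gamma_j$ depends only on
$\xi_1,\ldots,\xi_{j-1}$. Therefore
\[
\Psi_v(u):=\Theta_0^{-1}(\xi+\gamma)
\]
is a bijection of $\R^B$ that preserves Lebesgue measure.

Let $y=\tau(u+v)$. Suppose that the columns of $W(y)$ indexed by $B$
are independent, and that $W(y)u'=y$ for some $u'\in\R^B$. Then
$\tau(u')=y$ by (\ref{same}), so the runs on $u'$ and $u+v$ produce the
same basis. Moreover $W(y)(u'-u)=W(y)v$, which gives
$\langle b_j,u'\rangle=\xi_j+\gamma_j$ for all $j$. Hence
$u'=\Psi_v(u)$.

Now fix $S$. For $c\in[1,2]^S$, consider the columns of $W(\tau(c))$
indexed by $S$. Among them choose a basis of their span that has
maximum volume, breaking ties lexicographically, and let $B(c)$ be its
index set. By Cramer's rule, each of these columns is a combination of
the basis with coefficients in $[-1,1]$. Write $c=u+v$, with $u$
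supported on $B=B(c)$ and $v$ on $S\setminus B$. The vector $u'$ of the
preceding paragraph then exists and lies in $[-2N,2N]^B$.

For a Borel set $F\subseteq\R^q$, define
\[
\mu_B(F):=\mathrm{vol}\{u'\in[-2N,2N]^B:\tau(u')\in F\},
\]
where $\mu_\emptyset$ is the unit mass at $\tau(0)$. For fixed $B$ and
$v$, the map $\Psi_v$ shows that the set of $u\in[1,2]^B$ with
$B(u+v)=B$ and $\tau(u+v)\in F$ has volume at most $\mu_B(F)$.
Integrating over $v\in[1,2]^{S\setminus B}$ and summing over $B$ gives
\[
\Pr[\tau(c)\in F\mid S]\leq\mu(F),\qquad
\mu:=\sum_{B\subseteq[N],\,|B|\leq q}\mu_B .
\]
The measure $\mu$ does not depend on $S$, and its total mass $Z$ is at
most $\sum_{j\leq q}N^j(4N)^j\leq(4N^2+1)^q$. So each conditional law
of $\tau(c)$ has relative entropy at most $\log Z$ with respect to
$\mu/Z$. The mutual information is at most the average of these
relative entropies. \ep

The second lemma concerns pointer chasing, a standard source of lower
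bounds on rounds \cite{nw}. Let $\pi_1,\ldots,\pi_L$ be permutations of
$\{0,1\}^\ell$, and put $M:=2^\ell$. Define $p_1:=0$ and
$p_{t+1}:=\pi_t(p_t)$. Let $\chi(\pi)$ be the first bit of $p_{L+1}$.

\begin{Lemma}\label{chase}
Let $M\geq12$ and $L\geq100R$. An algorithm that reads at most $LM/600$
values $\pi_t(a)$ in $R$ rounds finds $\chi(\pi)$ with probability less
than $0.6$, when the permutations are independent and uniform.
\end{Lemma}

\pf We may assume that the algorithm is deterministic. Put $q:=LM/600$.
The {\em frontier} is the least $t$ for which the position $(t,p_t)$ is
unread, or $L+1$ if there is none. We help the algorithm in two ways.
Each round also reads the position at the frontier. Further, when more
than $M/10$ positions of a permutation have been requested, all its
positions are read in that round. At most $10(q+R)$ positions are read
in total.

Suppose that a round starts with frontier $t\leq L$. At least $0.9M$
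values $y$ have not yet been seen as values of $\pi_t$. For each of
them, let $C(y)$ be the longest initial segment of the path
\[
(t+1,y),\ (t+2,\pi_{t+1}(y)),\ \ldots
\]
consisting of positions read by the end of this round. The frontier
advances by $1+|C(p_{t+1})|$. Condition on the earlier answers and on
$\pi_{t+1},\ldots,\pi_L$. This fixes all the segments, while $p_{t+1}$
is uniform on the unseen values. So the conditional expected advance is
at most $1+\sum_y|C(y)|/(0.9M)$.

The segments of one round are disjoint, because the maps are
permutations. Segments of different rounds are disjoint as well. Indeed,
a later segment starts at $(t'+1,y')$ with $t'>t$, where the position
$(t',\pi_{t'}^{-1}(y'))$ was unread at the start of the later round. An
earlier segment meeting it would contain that position.

The expected total advance is therefore at most
\[
R+\frac{10(q+R)}{0.9M}\leq2R+\frac{12q}{M}\leq\frac{L}{25}.
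\]
So the frontier reaches $L+1$ with probability at most $1/25$. If it
stops at $t\leq L$, condition on the answers and the later permutations.
Then $p_{L+1}$ is uniform on at least $0.9M$ strings, and any guess of
its first bit is right with probability at most $5/9$. Finally,
$1/25+5/9<0.6$. \ep

\subsection{The lower bound}

We need two published results. The first is the conditional form of the
strong functional representation lemma of Li and El Gamal.

\begin{Theorem}{\rm \cite{le}}\label{sfrl}
Let $X,Y,U$ take values in Polish spaces, with
$\iota:=\MI(X;Y\mid U)<\infty$. Their joint law can be realized with
$Y$ a function of $(X,U,Z)$, where $Z$ is independent of $(X,U)$ and
$H(Y\mid U,Z)\leq\iota+\log(\iota+1)+4$.
\end{Theorem}

The second is the round-preserving randomized lifting theorem of
Chattopadhyay, Filmus, Koroth, Meir and Pitassi, specialized to the
inner product.

\begin{Theorem}{\rm \cite[Section 5]{cfkmp}}\label{lift}
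There is an absolute constant $c_0$ with the following property. Let
$\phi$ be a partial Boolean function of $\nu\geq2$ bits, and let
$b\geq c_0\log\nu$. Alice holds $\alpha\in(\{0,1\}^b)^\nu$ and Bob
holds $\beta\in(\{0,1\}^b)^\nu$. Put
$\zeta_j:=\langle\alpha_j,\beta_j\rangle\bmod2$. Suppose that a
public-coin protocol with $R$ messages and $C\leq b\nu$ bits computes
$\phi(\zeta)$ with probability at least $\theta$ whenever it is
defined. Then a randomized algorithm that reads at most $c_0(C/b+1)$
bits of $\zeta$ in $R$ rounds computes $\phi(\zeta)$ with probability
at least $\theta-0.01$ whenever it is defined.
\end{Theorem}

\begin{Theorem}\label{low3}
Consider tensors with zero diagonal and entries in $\{0\}\cup[1,2]$.
There is $c=c(m)>0$ such that, for $1\leq r\leq cn/\log^2n$, every
randomized algorithm with $r$ rounds that distinguishes $\rho(T)=0$
from $\rho(T)\geq1$ on these tensors needs
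\[
\Omega\left(\frac{n^m}{r^{m-1}\log^2n}\right)
\]
linear measurements. For larger $r$ it needs $\Omega(n/\log^2n)$.
\end{Theorem}

\pf We may assume that $n$ is large. Let $L:=200r$, and let $k$ be the
largest power of $2$ with $c_1Lk\leq n$, where $c_1=c_1(m)$ is a large
constant. Put
\[
\ell:=d\log k,\qquad M:=2^\ell=k^d,\qquad
b:=\lfloor k/\ell\rfloor,\qquad\nu:=LM\ell .
\]
If $c$ is small, then $b\geq c_0\log\nu$. Alice and Bob hold strings
$\alpha_{t,a,i},\beta_{t,a,i}\in\{0,1\}^b$ for $t\in[L]$,
$a\in\{0,1\}^\ell$ and $i\in[\ell]$. Define the $i$-th bit of
$\pi_t(a)$ to be
$\langle\alpha_{t,a,i},\beta_{t,a,i}\rangle\bmod2$. Their input is
{\em valid} if every $\pi_t$ is a permutation.

(I) {\em The tensor.} We order the indices, starting with an index $z$
that we declare true. For $i\neq z$, the positive entries of slice $i$
will have tails made of earlier indices. Call $i$ true if one of these
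tails consists of true indices. A slice with the single tail
$(u,v,\ldots,v)$ is an AND gate; this uses $d\geq2$. A slice with the
tails $(u,\ldots,u)$ and $(v,\ldots,v)$ is an OR gate. A zero slice is
false. We represent a bit by two indices, one for the bit and one for
its negation. Any Boolean circuit of fan-in two can then be built with
$O(1)$ indices per gate and entries in $\{0,1\}$.

Suppose that the bits of $p_t$ are represented. Split them into $d$
strings of length $\log k$. For each string, a decoder with $O(k)$
gates produces $k$ indices, one for each possible value, of which only
the correct one is true. Every $a\in\{0,1\}^\ell$ thus corresponds to a
tail $\sigma_t(a)$, and this tail consists of true indices exactly when
$a=p_t$.

For $i\in[\ell]$ and $j\in[b]$, add two indices $A^0_{tij}$ and
$A^1_{tij}$. For every $a$, place a positive entry with tail
$\sigma_t(a)$ in slice $A^s_{tij}$, where $s$ is the $j$-th bit of
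$\alpha_{t,a,i}$. These two indices then represent the $j$-th bit of
$\alpha_{t,p_t,i}$. Alice chooses the values of these entries privately,
independently and uniformly from $[1,2]$. Add corresponding indices and
entries for Bob. Inner product circuits with $O(\ell b)$ gates now
produce the bits of $p_{t+1}$.

This uses $O(k)$ indices for each $t$, so the construction fits in
dimension $n$ when $c_1$ is large. Unused slices are zero. Let $o\neq z$
be the index that is true exactly when $\chi(\pi)=1$. Give slice $z$
the single entry $T_{zo\ldots o}=1$.

If $o$ is true, the set $I$ of true indices satisfies $f_i(e_I)\geq1$
for all $i\in I$. The Collatz--Wielandt bound \cite{yy} gives
$\rho(T)\geq1$. Conversely, let $T_I$ be strictly nonnegative with
$I\neq\emptyset$. The earliest index of $I$ must be $z$, so $o\in I$.
By induction, all indices of $I$ are true. Hence $\rho(T)=0$ if $o$ is
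false.

(II) {\em The protocol.} Suppose that the algorithm uses $Q$
measurements. Fix any distribution on valid inputs. Then fix the random
choices of the algorithm so that its average success probability is at
least $2/3$. In each round, Alice and then Bob announce the
contributions of their own entries to the requested measurements. The
other entries are known to both. This simulates the algorithm with $2r$
messages, each a real vector.

Together the messages are at most $2Q$ adaptive measurements of the
vector of private entries. The support of this vector determines
$(\alpha,\beta)$, and conversely. By Lemma \ref{leak} with $N\leq n^m$,
the messages have mutual information $O(Q\log n)$ with
$(\alpha,\beta)$.

The two players use independent private randomness. So, given the
earlier messages and the sender's input, the next message is
independent of the other player's input. Let $\iota_j$ be the mutual
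information between message $j$ and its sender's input, given the
earlier messages. The chain rule gives $\sum_j\iota_j=O(Q\log n)$.

Apply Theorem \ref{sfrl} to each message in turn. Here $X$ is the
sender's input, $U$ is the list of earlier messages, and $Z$ is fresh
public randomness. With a prefix code, message $j$ takes at most
$\iota_j+\log(\iota_j+1)+5$ bits on average. The joint law of the inputs
and the decoded messages is unchanged. Stop the protocol if its length
exceeds $100$ times the resulting bound on its expected length. We get
a protocol with $2r$ messages, at most
\[
C=O(Q\log n+r)
\]
bits, and average success probability at least $2/3-0.01$. The bound
$C$ does not depend on the input distribution. There are finitely many
inputs, so the minimax theorem gives a public-coin protocol with these
parameters on every valid input.

(III) {\em The count.} If $C>b\nu$, then $C>bLM$. Otherwise Theorem
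\ref{lift} gives an algorithm for $\chi$ with $2r$ rounds, at most
$c_0(C/b+1)$ reads, and success probability above $0.6$. Lemma
\ref{chase} yields $c_0(C/b+1)>LM/600$. In both cases $C=\Omega(bLM)$.
Since $r=o(bLM)$ and $k=\Theta(n/r)$,
\[
Q=\Omega\left(\frac{bLM}{\log n}\right)
=\Omega\left(\frac{rk^{d+1}}{\log^2n}\right)
=\Omega\left(\frac{n^m}{r^{m-1}\log^2n}\right).
\]

For the last assertion, put $r_0:=\lfloor cn/\log^2n\rfloor$. An
algorithm with at most $r_0$ measurements has at most $r_0$ nonempty
rounds. This contradicts the bound just proved when $n$ is large. \ep

The next corollary shows that the difficulty does not come from testing
for exact zeros. Positive tensors belong to all seven classes compared
in \cite[Section 3]{hhq}.

\begin{Corollary}\label{approx}
Let $\Lambda=\Lambda(n)\geq1$ be arbitrary. The bounds of Theorem
\ref{low3} hold for every randomized algorithm that approximates the
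spectral radius of each positive tensor within a factor $\Lambda$.
\end{Corollary}

\pf Let $J$ be the tensor of all ones. By Lemma \ref{pos}, the
condition $\rho(T)=0$ depends only on the zero pattern of $T$, and
there are finitely many patterns. The spectral radius is continuous,
and it is monotone on nonnegative tensors \cite{yy}. So there is
$\varepsilon>0$ such that $\rho(T+\varepsilon J)<\Lambda^{-2}$ whenever
$0\leq T\leq2J$ and $\rho(T)=0$. If $\rho(T)\geq1$, then
$\rho(T+\varepsilon J)\geq1$. An approximation within the factor
$\Lambda$ separates these cases, and each measurement of
$T+\varepsilon J$ is computed from the same measurement of $T$. \ep

\begin{Remark}
{\rm Hiding each pointer behind a hard two-party function goes back to
Assadi, Chen and Khanna \cite{ack}, who used it for graph streaming.
Their bounds count bits. Lemma \ref{leak} is what allows us to count
exact real measurements with unrestricted coefficients.}
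\end{Remark}

\section{A randomized algorithm with linear measurements}

We now show that the powers of $n$ and $r$ in Theorem \ref{low3} are
correct. The algorithm keeps a sample of positive entries, chosen by
random restrictions as in color coding \cite{ayz} and kernelization by
sampling \cite{cce}. It replaces a sampled entry only when one of its
indices has been removed.

Fix an order on the $n^m$ positions of $T$. For a set $F$ of positions,
the {\em witness} of $F$ in $I$ is the first position of $F\cap I^m$
with a positive entry, if there is one. Since $T$ is nonnegative,
binary search on sums of entries finds it with $O(\log n)$ measurements
in $O(\log n)$ rounds.

\begin{Algorithm}\label{alg2}
(Partition from measurements, with parameter $k\in[n]$)
\begin{description}
\item[Step 0] Choose the order uniformly at random. Choose
$K=\lceil c_2k^d\log n\rceil$ independent boxes
$Z=Z_1\times\cdots\times Z_d$, where $c_2=c_2(m)$ is large and each
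index enters each $Z_g$ independently with probability $1/(k+1)$. Let
${\cal F}$ consist of the $nK$ sets $\{i\}\times Z$ and the $n^2$ sets
$F_{ij}$ of positions with head $i$ and tail containing $j$. Set
$I:=[n]$.
\item[Step 1] Find the witnesses of all $F\in{\cal F}$ in $I$, in
parallel. After the first visit to this step, search only for those $F$
whose previous witness has left $I^m$. Let $\widehat T$ be $1$ at the
witnesses and $0$ elsewhere.
\item[Step 2] Perform one peeling step on $\widehat T_I$. Perform
further steps as long as the total number of indices removed in this
visit stays at most $k$. Output the removed sets and update $I$. If
$I\neq\emptyset$, return to Step 1.
\end{description}
\end{Algorithm}

\begin{Theorem}\label{up2}
For $1\leq r\leq n$, a randomized algorithm with $r$ rounds decides
whether a nonnegative tensor has $\rho(T)>0$ with
$O(n^mr^{1-m}\log^{m+2}n)$ linear measurements. The partition can be
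found in $r$ rounds with $O(n^mr^{1-m}\log^{m+2}n+n^2\log^2n)$
measurements.
\end{Theorem}

\pf Consider the ideal run, in which Step 2 uses $T$ in place of
$\widehat T$. Its sequence of sets $I$ depends only on $T$ and $k$. Two
consecutive visits to Step 2 remove more than $k$ indices or finish the
run. So it takes $O((n/k)\log n)$ rounds.

We first show that the actual run equals the ideal run with probability
at least $0.9$. The witnesses of the sets $F_{ij}$ give
$G(\widehat T_I)$ the same zero pattern as $G(T_I)$. So the first
peeling step of each visit is correct. Consider a later moment of the
ideal run, when a set $X$ with $|X|\leq k$ has been removed in the
current visit. It suffices that $T$ and $\widehat T$ have the same
closed sets of size at most $k$ in $I\setminus X$.

Fix $i\in I\setminus X$. Let $\Gamma$ be the set of indices in the
tails of the positive entries of $T_{I\setminus X}$ with head $i$. For
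every proper subset $B$ of $\Gamma$ with $|B|\leq k$, we need a witness
with head $i$ whose tail avoids $X$ and has an index outside $B$.

Put $\kappa:=\min\{k,|\Gamma\setminus B|\}$. By the pigeonhole
principle, there are $g\in[d]$ and $Y\subseteq\Gamma\setminus B$ with
$\kappa/d\leq|Y|\leq k$ such that each $j\in Y$ is the $g$-th index of
a tail $a(j)\in(I\setminus X)^d$ with $T_{ia(j)}>0$. For a box $Z$ and
$j\in Y$, consider the event that
\[
a(j)\in Z,\qquad Z_h\cap X=\emptyset\ \ (h\in[d]),\qquad
Z_g\cap(B\cup Y)=\{j\}.
\]
These events are disjoint, and each has probability at least
\[
(k+1)^{-d}\left(1-\frac1{k+1}\right)^{(d+2)k}
\geq(k+1)^{-d}e^{-(d+2)} .
\]
If one occurs, the witness of $\{i\}\times Z$ exists and is as
required. So all boxes fail with probability at most
$\exp(-\Omega(\kappa Kk^{-d}))$. There are at most $(n+1)^\kappa$ sets
$B$ with a given $\kappa$: specify $\Gamma\setminus B$ if $\kappa<k$,
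and $B$ itself if $\kappa=k$. There are at most $n^2$ choices of the
moment and of $i$. For large $c_2$, the union bound gives total failure
probability at most $0.1$.

Next we count the measurements in the ideal run. Fix the boxes and
$F\in{\cal F}$. Let $P_0\supseteq P_1\supseteq\cdots$ be the sets of
positive positions of $F\cap I^m$ at successive visits to Step 1. They
do not depend on the random order. The expected number of repeated
searches for $F$ is therefore at most
\[
\sum_{s:\,P_s\neq\emptyset}\frac{|P_s|-|P_{s+1}|}{|P_s|}
\leq\sum_{j=1}^{n^m}\frac1j=O(\log n).
\]
So the expected cost is $O((nK+n^2)\log^2n)$. Stop the actual run if it
exceeds ten times this bound, or the bound on the rounds. It still
succeeds with probability at least $0.8$.

Take $k=\lceil c_3n\log n/r\rceil$ with $c_3$ large. If this exceeds
$n$, then $r=O(\log n)$, and reading all entries in one round meets the
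stated bound. This proves the assertion about the partition.

To decide whether $\rho(T)>0$, replace a peeling step by the removal of
the least index whose slice in the current induced tensor is zero. By
Lemma \ref{pos}, $\rho(T)>0$ exactly when this process stops at a
nonempty set. Replace the sets $F_{ij}$ by the $n$ slices. The argument
above, with $B=\emptyset$, applies without the term $n^2$. \ep

\begin{Corollary}\label{rounds}
Suppose that a randomized algorithm may take $n^2$ arbitrary linear
measurements in each round. Up to logarithmic factors, the optimal
number of rounds for finding the partition is $n^{1-2/m}$.
\end{Corollary}

\pf The lower bound follows from Theorem \ref{low3} with at most $rn^2$
measurements. For the upper bound, take $r=\lceil n^{1-2/m}\rceil$ in
Theorem \ref{up2}. This uses $O(n^{3-2/m}\log^{m+2}n)$ measurements.
Split each round into batches of size at most $n^2$. \ep

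\section{Conclusions and remarks}

For tensors of order at least three, repeated access to the tensor, as
in \cite{hhq}, can be avoided only at a high price. With a bounded
number of rounds, finding the partition takes as many linear
measurements as there are entries, up to logarithmic factors. Corollary
\ref{tight} gives the full tradeoff for deterministic algorithms based
on products. Corollary \ref{rounds} shows that no other choice of an
$n\times n$ matrix of linear measurements in place of $G(T)$ reduces
the recursion to fewer than $n^{1-2/m}$ rounds, again up to logarithmic
factors.

Two gaps remain. The matching lower bound for products is
deterministic, and for randomized algorithms Theorem \ref{low3} gives
only $(n/r)^{m-1}$ products up to logarithmic factors. Also, we do not
know whether the term $n^2\log^2n$ in Theorem \ref{up2} can be removed.
It matters only when $r>n^{(m-2)/(m-1)}$.

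\begin{thebibliography}{99}

\bibitem{ayz} N. Alon, R. Yuster and U. Zwick, Color-coding,
{\em J. ACM} 42 (1995).

\bibitem{ack} S. Assadi, Y. Chen and S. Khanna, Polynomial pass lower
bounds for graph streaming algorithms, {\em Proc. STOC}, 2019.

\bibitem{cdhs} K. Chatterjee, W. Dvo\v{r}\'ak, M. Henzinger and
A. Svozil, Symbolic time and space tradeoffs for probabilistic
verification, {\em Proc. LICS}, 2021.

\bibitem{ch} K. Chatterjee and M. Henzinger, Efficient and dynamic
algorithms for alternating B\"uchi games and maximal end-component
decomposition, {\em J. ACM} 61 (2014).

\bibitem{cfkmp} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and
T. Pitassi, Query-to-communication lifting using low-discrepancy
gadgets, {\em SIAM J. Comput.} 50 (2021).

\bibitem{cce} R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi,
A. McGregor, M. Monemizadeh and S. Vorotnikova, Kernelization via
sampling with applications to finding matchings and related problems in
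dynamic graph streams, {\em Proc. SODA}, 2016.

\bibitem{dt} D. L. Donoho and J. Tanner, Sparse nonnegative solution of
underdetermined linear equations by linear programming,
{\em Proc. Natl. Acad. Sci. USA} 102 (2005).

\bibitem{fg} S. Friedland and S. Gaubert, Complexity of geometric
programming in the Turing model and application to nonnegative tensors,
arXiv:2301.10637.

\bibitem{fgh} S. Friedland, S. Gaubert and L. Han, Perron--Frobenius
theorem for nonnegative multilinear forms and extensions,
{\em Linear Algebra Appl.} 438 (2013).

\bibitem{hhq} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius
of a nonnegative tensor, arXiv:1111.2138. Journal version: Strictly
nonnegative tensors and nonnegative tensor partition,
{\em Sci. China Math.} 57 (2014).

\bibitem{hq} S. Hu and L. Qi, A necessary and sufficient condition for
existence of a positive Perron vector, {\em SIAM J. Matrix Anal. Appl.}
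37 (2016). Numbering follows arXiv:1511.07759.

\bibitem{le} C. T. Li and A. El Gamal, Strong functional representation
lemma and applications to coding theorems,
{\em IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{lins} B. Lins, Convergence of iterates in nonlinear
Perron--Frobenius theory, arXiv:2207.14098.

\bibitem{nw} N. Nisan and A. Wigderson, Rounds in communication
complexity revisited, {\em SIAM J. Comput.} 22 (1993).

\bibitem{swyz} X. Sun, D. P. Woodruff, G. Yang and J. Zhang, Querying a
matrix through matrix-vector products, {\em Proc. ICALP}, 2019.

\bibitem{yy} Y. Yang and Q. Yang, Further results for Perron--Frobenius
theorem for nonnegative tensors, {\em SIAM J. Matrix Anal. Appl.} 31
(2010), 2517--2530.

\end{thebibliography}
\end{document}
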